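# ON INFORMATION BOUNDS FOR HÖLDER FUNCTIONALS OF DIRICHLET PROCESSES

Claude

*Autonomous unpublished manuscript*

> Let $P_\theta$ be a smooth parametric family of densities with exponential tails on $R^d$, and let $\theta$ have an absolutely continuous prior. Approximate this Bayes model by the mixture of Dirichlet processes with parameters $MP_\theta$, and replace the quantity of interest by a functional $T(P)$ which is Hölder of order $\gamma$ in the bounded Lipschitz metric. It is shown, without any differentiability of $T$, that if $\gamma>d/(d+2)$ then (i) as $M\to\infty$, $T(P)$ obeys the convolution theorem for $M$ observations, and (ii) for fixed $M$ and a growing sample from the model, the posterior of $T(P)$, if it contracts at the root-$n$ rate, is asymptotically at least as dispersed as the parametric normal limit. Both statements fail at $\gamma=d/(d+2)$. For smaller $\gamma$ the bound in (i) becomes that for $\kappa M\log M$ observations, where $\kappa=1/(2\gamma)-1/2-1/d$, and this constant is sharp. In that range a coordinate of $\theta$ has, on any compact parameter set, a Hölder extension whose posterior median is nearly efficient but whose credible intervals have limiting coverage zero at every point of the set.

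*AMS subject classifications.* Primary 62G20; secondary 62F15, 60G57.

*Key words and phrases.* Mixture of Dirichlet processes, convolution theorem, prior sample size, Hölder functional, superefficiency, credible interval.

**1. Introduction.** A parametric Bayes model consists of distributions $P_\theta$, $\theta\in\Theta$, a prior $\tau$, and a quantity of interest $g(\theta)$. Dalal and Hall [3] approximate such a model in two steps. First $P_\theta$ is replaced by a Dirichlet process $P$ (Ferguson [5]) with parameter $MP_\theta$, which yields a mixture of Dirichlet processes in the sense of Antoniak [1]. Then $g$ is extended to a functional $T$ with $T(P_\theta)=g(\theta)$, so that there is still something to estimate. Of $T$ they require only weak continuity almost everywhere on the model.

One expects this enlargement to cost precision. The number $M$ is customarily read as a sample size, so $T(P)$ should stray from $g(\theta)$ at least as far as an efficient estimate based on $M$ observations. Likewise, after sampling, the nonparametric Bayesian should be no more certain about $T(P)$ than the parametric Bayesian is about $g(\theta)$. We ask for which extensions $T$ these expectations are correct.

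The classical information bounds do not apply. When $P_\theta$ is nonatomic, the atoms of $P$ form an infinite sample from $P_\theta$ (Korwar and Hollander [11]). Thus $P$ determines $\theta$, and the Dirichlet processes for different $\theta$ are mutually singular. Any bound must come from the regularity of $T$.

For differentiable $T$ the matter is settled by the limit theory for Dirichlet processes (Lo [13], Ray and van der Vaart [15]) and the Cramér–Rao inequality for influence functions, which goes back to Kallianpur and Rao [9]. On the line, the strong approximation in [15] has error of order $(\log n)/n$, which is negligible for Hölder functionals of order greater than $\frac12$. Dümbgen [4] and Kitagawa et al. [10] study bootstrap and posterior distributions of nondifferentiable functions of asymptotically normal quantities. Nguyen [14] uses transport distances to study the recovery of a Dirichlet base measure. García Trillos, Jaffe and Sen [6] give Cramér–Rao bounds for the sensitivity of an estimate to transport of the data. We know of no earlier result which locates the regularity needed for an information bound.

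In this paper we show that, for smooth models with exponential tails on $R^d$ and for the bounded Lipschitz metric, the dividing line is the Hölder exponent
$$\gamma_d=\frac d{d+2},$$
which is $\frac13$ on the real line. Above it both expectations are correct, the second for posteriors which contract at the root-$n$ rate. In particular they are correct for Lipschitz functionals in every dimension. At and below $\gamma_d$ both fail, simultaneously at all points of a prescribed compact parameter set. Below $\gamma_d$ we also find, with the exact constant, the number of observations that a Dirichlet process is worth.

The exponent has the following origin. A change of order $M^{-1/2}$ in $\theta$ alters the number of atoms in a region by a fraction of order $M^{-1/2}$. In Section 3 we show that this can be imitated by changing the *weights* of the atoms and then moving a mass of about $M^{-1/2}$ through a distance of about $M^{-1/d}$. Reweighting is a regular statistical experiment, and the move is invisible at the scale $M^{-1/2}$ when $\gamma(\frac12+\frac1d)>\frac12$. Section 4 derives the bounds from this. Section 5 constructs functionals which do see the difference.

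**2. Preliminaries.** Let $\mathcal X=R^d$ and let $\mathcal M(\mathcal X)$ be the set of its probability measures. For a finite signed measure $\nu$ write $\nu f=\int f\,d\nu$ and
$$\|\nu\|=\sup\{|\nu f|:\ |f|\le1,\ \operatorname{Lip}f\le 1\}.$$
This norm metrizes weak convergence on $\mathcal M(\mathcal X)$. The letter $C$ denotes constants which may change from line to line.

The following assumptions hold throughout. The set $\Theta\subset R^k$ is open, $\tau$ has a Lebesgue density, and $g$ is continuously differentiable. The map $\theta\to P_\theta$ is one-to-one. Each $P_\theta$ has a Lebesgue density $p_\theta$, the set $\{p_\theta>0\}$ does not depend on $\theta$, and on this set $\log p_\theta(x)$ is twice continuously differentiable in $\theta$. For every compact subset of $\Theta$ there is a $C$ such that, for $\theta$ in that subset,
$$p_\theta(x)\le Ce^{-|x|/C},\qquad |\partial_\theta\log p_\theta(x)|+|\partial^2_\theta\log p_\theta(x)|\le C(1+|x|)^C .$$
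The score is $s_\theta$, and the information matrix $I(\theta)$ is nonsingular. Put
$$\sigma^2(\theta)=\nabla g(\theta)^{\mathsf T}I(\theta)^{-1}\nabla g(\theta),\qquad \kappa=\frac1{2\gamma}-\frac12-\frac1d .$$
Note that $\kappa>0$ if and only if $\gamma<\gamma_d$.

DEFINITION. Let $0<\gamma\le1$. A Borel function $T$ on $\mathcal M(\mathcal X)$ is *$\gamma$-Hölder near the model* if each $P_\theta$ has a neighborhood on which $|T(P)-T(Q)|\le C\|P-Q\|^\gamma$.

We consider two settings, and write $m$ for $M$ in the first and for $n$ in the second.

(I) *No sample.* Given $\theta$, $P$ has the Dirichlet distribution $\mathcal D(MP_\theta)$, and $M\to\infty$.

(II) *Posterior.* Here $M$ is fixed and $n\to\infty$. Given $\theta$, the data $X_1,\dots,X_n$ are i.i.d. $P_\theta$, with empirical measure $F_n$. Then $P$ is drawn from the posterior belonging to the prior $\int\mathcal D(MP_u)\tau(du)$. Since the data are distinct, this amounts to drawing $u$ from the parametric posterior and then $P$ from $\mathcal D(MP_u+nF_n)$ (Antoniak [1]).

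Unless $\theta$ is said to be fixed, it has distribution $\tau$. Limits in law of real variables are taken in $R\cup\{\infty\}$, so they always exist along subsequences. The letter $\xi$ denotes a standard normal variable.

A *gamma process* with parameter $\alpha$ is a measure $G=\sum y_i\delta_{x_i}$, where the $(x_i,y_i)$ form a Poisson process with intensity $\alpha(dx)y^{-1}e^{-y}dy$. Its normalization is $\mathcal D(\alpha)$ and is independent of $G(\mathcal X)$. A *weighted sample* of size $n$ from $Q$ is a measure $\sum_1^ny_i\delta_{x_i}$, with the $x_i$ i.i.d. $Q$ and the $y_i$ independent standard exponentials. In setting (II), $P$ is the normalization of $G_0+G_1$, where $G_0$ is a gamma process with parameter $MP_u$ and $G_1$ is a weighted sample with $x_i=X_i$.

Two gamma processes can be made to share the part with parameter $\alpha\wedge\alpha'$. This coupling gives the first of the inequalities
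$$E\|G-G'\|\le|\alpha-\alpha'|(\mathcal X),\qquad \Big\|\frac G{G(\mathcal X)}-\frac{G'}{G'(\mathcal X)}\Big\|\le\frac{2\|G-G'\|}{G(\mathcal X)}, \tag{1}$$
and the second holds for any nonzero finite measures. We also use the Poincaré inequality for Poisson processes [12, Chapter 18] and the Efron–Stein inequality [2, Theorem 3.1]. For a gamma process and a weighted sample, respectively, they state that square integrable $F$ satisfy
$$\begin{aligned}\operatorname{Var}F(G)&\le\iint E[F(G+y\delta_x)-F(G)]^2\,y^{-1}e^{-y}dy\,\alpha(dx),\\ \operatorname{Var}F(G)&\le nE[F(G)-F(G-y_n\delta_{x_n})]^2 .\end{aligned}\tag{2}$$

The first lemma is the familiar optimally weighted method of moments.

LEMMA 1. *Let $\Theta_0\subset\Theta$ be compact and $\eta>0$. There are a bounded Lipschitz map $f:\mathcal X\to R^q$ and a compactly supported $C^1$ map $H:R^q\to R^k$ such that $H(P_\theta f)=\theta$ on a neighborhood of $\Theta_0$. Moreover, with $\psi_\theta=DH(P_\theta f)(f-P_\theta f)$,*
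$$\sigma^2(\theta)\le\sigma_*^2(\theta):=P_\theta(\nabla g(\theta)^{\mathsf T}\psi_\theta)^2\le\sigma^2(\theta)+\eta,\qquad\theta\in\Theta_0 .$$

PROOF. Take a sequence of compactly supported Lipschitz functions which is dense in $C_0(\mathcal X)$. Delete each term which is $P_\theta$-a.s. a linear combination of 1 and its predecessors, and let $f$ consist of the first $q$ remaining terms. Put $\mu(\theta)=P_\theta f$ and $\Sigma=\operatorname{Cov}_\theta f$.

The matrix $I_q=D\mu^{\mathsf T}\Sigma^{-1}D\mu$ is the covariance of the projection of $s_\theta$ on the span of $f-\mu$. It increases to $I$, uniformly on a compact neighborhood of $\Theta_0$ by Dini's theorem. For large $q$, therefore, $\mu$ is an immersion there and separates all sufficiently close pairs of points. The other pairs form a compact set, and are separated after a further increase of $q$. So $\mu$ is a $C^2$ embedding, and has a $C^1$ left inverse $H_0$ near $\mu(\Theta_0)$.

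With $B=I_q^{-1}D\mu^{\mathsf T}\Sigma^{-1}$, set
$$H(y)=H_0(y)+B(H_0(y))\{y-\mu(H_0(y))\},$$
and cut this off away from $\mu(\Theta_0)$. Then $DH(\mu(\theta))=B(\theta)$, and $\psi_\theta$ has covariance $I_q(\theta)^{-1}$. ∎

In particular $E_\theta|H(F_nf)-\theta|^2\le C/n$ on $\Theta_0$. In setting (II) the vectors $(u,X_1,\dots,X_n)$ and $(\theta,X_1,\dots,X_n)$ have the same law. Since $\tau(\Theta_0)$ can be made close to 1,
$$u-\theta=O_P(n^{-1/2}). \tag{3}$$

The next lemma is a form of the Hájek–Le Cam convolution theorem ([7]; [18, Chapter 8]). We include the standard characteristic function proof, because our $L$ will not be the likelihood ratio of the original experiment.

LEMMA 2. *Let $\delta\to0$ along a sequence. For each $\delta$, let a real variable $T_\delta$ and a vector $Z_\delta$ have a joint law depending measurably on $\theta$, and put $V_\delta=(T_\delta-g(\theta))/\delta$. Suppose that for each fixed $\theta$, $Z_\delta\to N(0,I(\theta))$ in law. Suppose also that for each $\theta$ and $h\in R^k$ there are variables $L\ge0$ with*
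$$E_\theta L=1,\qquad \log L=h^{\mathsf T}Z_\delta-\tfrac12h^{\mathsf T}I(\theta)h+o_P(1), \tag{4}$$
*such that, for all compactly supported Lipschitz $\varphi$,*
$$E_{\theta+\delta h}\,\varphi\big((T_\delta-g(\theta))/\delta\big)-E_\theta[\varphi(V_\delta)L]\to0. \tag{5}$$
*If $\theta$ has distribution $\tau$ and $(\theta,V,Z)$ is a limit in law of $(\theta,V_\delta,Z_\delta)$, then $W=V-\nabla g^{\mathsf T}I^{-1}Z$ is independent of $Z$ given $\theta$.*

PROOF. Integrate (5) against $w(\theta)\tau(d\theta)$, where $w$ is continuous with compact support. In the first term change variables, using the continuity of translation in $L^1$. In the second, $L$ is uniformly integrable by (4). It follows that almost surely
$$E[\varphi(V+h^{\mathsf T}\nabla g)\mid\theta]=E[\varphi(V)e^{h^{\mathsf T}Z-h^{\mathsf T}Ih/2}\mid\theta].$$
This holds first for countably many $h$ and $\varphi$, and then for all $h$ and all bounded Borel $\varphi$ vanishing at $\infty$.

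Take $\varphi(v)=e^{itv}$ on $R$. Both sides are entire in $h$, and the substitution $h=i(y-tI^{-1}\nabla g)$ gives
$$E[e^{itW+iy^{\mathsf T}Z};\,W\ne\infty\mid\theta]=e^{-y^{\mathsf T}Iy/2}\,e^{t^2\sigma^2/2}E[e^{itV};\,V\neq\infty\mid\theta].$$
This factorization proves the assertion. ∎

**3. A result on the reweighting of atoms.** In this section we show that a small change in the distribution of the atoms is nearly the same as a small change in their weights.

PROPOSITION 1. *Let $Q,Q'$ be equivalent probability measures with $|\log dQ'/dQ|\le\varepsilon\le\frac14$. Suppose they are carried by disjoint sets $A_1,\dots,A_J$ of positive measure and diameter at most $\ell$. Let $c$ be the function equal to $c_j=Q'(A_j)/Q(A_j)$ on $A_j$. Let $G,G'$ be either*

(i) *gamma processes with parameters $mQ$ and $mQ'$, or*

(ii) *weighted samples of size $m$ from $Q$ and $Q'$.*

*Then $G$ and $G'$ can be defined on one probability space, with an event $B$, so that for an absolute constant $C$*
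$$\Pr(B^c)\le C(\varepsilon\sqrt J+m^{1/4}\varepsilon^{3/4}),\qquad E[\|G'-cG\|;B]\le Cm\varepsilon\ell .$$

PROOF. (i) Write $G=\sum G(A_j)D_j$ and $G'=\sum G'(A_j)D_j'$. In each sum the masses and the Dirichlet processes are all independent.

Let $D_j^0$ be a Dirichlet process with parameter $m(Q\wedge Q')$ restricted to $A_j$. Each of $D_j,D_j'$ can be represented as $(1-\beta)D_j^0+\beta D_j^1$, with $D_j^1$ carried by $A_j$ and $E\beta\le\varepsilon$. Hence we may arrange that $E\|D_j-D'_j\|\le2\varepsilon\ell$.

The variables $c_jG(A_j)$ and $G'(A_j)$ are gamma with a common mean, and their shapes have ratio $c_j$. Gamma laws with a given mean form an exponential family in the shape $a$, with cumulant function $\log\Gamma(a)-a\log a$. Its second derivative is $\sum_{i\ge0}(a+i)^{-2}-a^{-1}\le a^{-2}$. So the relative entropy of the two laws is at most $C\varepsilon^2$, whatever the size of the cell.

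By Pinsker's inequality the two vectors of masses can be made equal outside an event of probability $C\varepsilon\sqrt J$. Doing this independently of the $D_j,D_j'$ proves (i).

(ii) Let each point of the first sample which lies in $A_j$ found a Yule process with birth rate $r_j=2\varepsilon+\log c_j\in[\varepsilon,3\varepsilon]$, run for unit time. Place all descendants at the founder's position, and give every individual an independent standard exponential weight. A geometric sum of exponentials is exponential, so the resulting measure is a version of $e^{2\varepsilon}cG$. The same construction for the second sample, with all rates equal to $2\varepsilon$, gives a version of $e^{2\varepsilon}G'$.

Now move each individual other than a founder to an independent position in its cell, drawn from $Q(\cdot|A_j)$ in the first population and from $Q'(\cdot|A_j)$ in the second. In the first population, further convert every position to one with law $Q'(\cdot|A_j)$ by a maximal coupling. This moves it with probability at most $2\varepsilon$. The expected norm of all these changes is at most $Cm\varepsilon\ell$.

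The two modified measures have the same conditional law given their vectors of cell counts. By gluing couplings, it is therefore enough to bound the variation distance between the two count vectors.

Consider the first population. Let $\pi(t)$ be the probability vector with $\pi_j(t)\propto Q(A_j)e^{r_jt}$, and put $\bar r(t)=\sum\pi_j(t)r_j$. Let $w_t$ be the law of a Yule population started from $m$ individuals with time-dependent rate $\bar r$. For a count vector $\nu$ with total $N$ put
$$\mu_t(\nu)=w_t(N)\operatorname{Mult}(\nu;N,\pi(t)).$$
Then $\mu_0$ is the initial law of the counts. Also $\pi_j(1)=Q'(A_j)$ and $\int_0^1\bar r\,dt=2\varepsilon$. Consequently the corresponding definition for the second population produces the same $\mu_1$. We show that the counts at time 1 have a law close to $\mu_1$; the same argument applies to the second population.

Let $\mathcal L$ be the generator of the counts, and put
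$$U_1=\sum\nu_j(r_j-\bar r),\qquad U_2=\sum\frac{r_j\nu_j(\nu_j-1)}{N\pi_j}.$$
Direct calculation gives
$$\begin{aligned}(\mu_t\mathcal L)(\nu)&=\operatorname{Mult}(\nu;N,\pi)\{w_t(N-1)U_2-w_t(N)(U_1+N\bar r)\},\\ \dot\mu_t(\nu)&=\operatorname{Mult}(\nu;N,\pi)\{w_t(N-1)(N-1)\bar r+w_t(N)(U_1-N\bar r)\}.\end{aligned}$$
Under the multinomial law, $U_2/(N-1)$ is a $U$-statistic with kernel $r_i1\{i=j\}/\pi_i$. This kernel has mean $\bar r$, first projection $r_i$, and second moment at most $9\varepsilon^2J$. Hoeffding's decomposition yields
$$U_2-(N-1)\bar r=2U_1-2U_1/N+R,\qquad ER^2\le18\varepsilon^2J,\qquad EU_1^2\le\varepsilon^2N.$$
Therefore
$$\sum_\nu|\mu_t\mathcal L-\dot\mu_t|\le C\varepsilon\sqrt J+2\varepsilon\sum_N\sqrt N\,|w_t(N-1)-w_t(N)|. \tag{6}$$

The law $w_t$ is a shifted negative binomial. It has a Poisson convolution factor with mean $m(1-\exp(-\int_0^t\bar r))\ge m\varepsilon t/2$, so
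$$\sum_N|w_t(N-1)-w_t(N)|\le(m\varepsilon t/2)^{-1/2}.$$
Its mean is at most $2m$. By the Cauchy–Schwarz inequality the last term of (6) is at most $Cm^{1/4}\varepsilon^{3/4}t^{-1/4}$.

Finally, the law of the counts at time 1 differs from $\mu_1$ by
$$\int_0^1(\mu_t\mathcal L-\dot\mu_t)e^{(1-t)\mathcal L}dt.$$
This formula is valid because the rates are linear and $\mu_t$ has exponential tails. Integrating (6) completes the proof. ∎

**4. The information bounds.** Neither theorem of this section assumes that $T(P_\theta)=g(\theta)$.

THEOREM 1. *In setting* (I), *let $T$ be $\gamma$-Hölder near the model, $\gamma\neq\gamma_d$. Put*
$$N_M=M\quad\text{if }\gamma>\gamma_d,\qquad N_M=\kappa M\log M\quad\text{if }\gamma<\gamma_d .$$
*Then every limit law of $(\theta,\sqrt{N_M}\,(T(P)-g(\theta)))$ is the law of $(\theta,\sigma(\theta)\xi+W)$ for some $W$, with $\xi$ independent of $(\theta,W)$.*

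PROOF. We begin with notation which serves for both theorems. Write $O^*$ for a bound which holds up to a power of $\log m$. Put $\omega=\exp\sqrt{\log m}$ and $\Lambda=[-\log^2m,\log^2m]^d$. Let $Q_\theta=P_\theta(\cdot|\Lambda)$, with density $q_\theta$.

Locally uniformly in $\theta$, $P_\theta(\Lambda^c)$ decreases faster than every power of $m$. By (1) we may therefore replace $P_\theta$ by $Q_\theta$ without affecting the limit laws.

Fix $\theta$ and $h$, and let $\theta'=\theta+\delta h$, where $\delta$ will equal $m^{-1/2}$ up to a logarithmic factor. Cut $\Lambda$ into $J\asymp m/\omega$ equal cubes and discard the null ones. On $\Lambda$,
$$\log(q_{\theta'}/q_\theta)=\delta h^{\mathsf T}s_\theta+O^*(\delta^2).$$
So Proposition 1 applies to $Q_\theta,Q_{\theta'}$ with
$$\varepsilon=O^*(m^{-1/2}),\qquad\ell=O^*((\omega/m)^{1/d}),\qquad\Pr(B^c)\to0 .$$
The function $c$ is the conditional expectation of $q_{\theta'}/q_\theta$ given the cubes, whose diameters tend to zero. Hence
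$$\sup|c-1|\to0,\qquad Q_\theta\{(c-1)/\delta-h^{\mathsf T}s_\theta\}^2\to0. \tag{7}$$

Now take $\lambda=1$ if $\gamma>\gamma_d$, and $\lambda=M^\kappa\omega^2$ if $\gamma<\gamma_d$. Let $\delta^{-2}=M(1+\log\lambda)$, which is asymptotic to $N_M$. In both cases
$$(\varepsilon\ell/\lambda)^\gamma=o(\delta). \tag{8}$$
Indeed, in the first case $\varepsilon\ell=M^{-1/2-1/d+o(1)}$, and in the second $\varepsilon\ell/\lambda=O^*(M^{-1/(2\gamma)}/\omega)$.

Decompose the gamma process with parameter $MQ_\theta$ as $G_1+G_2/\lambda$, with independent terms. Here $G_2$ is again a gamma process with that parameter. The points $(x_i,y_i)$ of $G_1$ are Poisson with intensity
$$MQ_\theta(dx)\,y^{-1}(e^{-y}-e^{-\lambda y})\,dy,$$
which has total mass $M\log\lambda$. Use primes for the same objects under $\theta'$.

By Proposition 1(i) and (1), replacing $G_2'$ by $cG_2$ changes the normalized process by $O_P(\varepsilon\ell/\lambda)$. Both normalized processes tend to $P_\theta$ in probability, so by (8) the value of $T$ changes by $o_P(\delta)$.

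The law of $(G_1',cG_2)$ has, relative to that of $(G_1,G_2)$, the density
$$L=\prod_i\frac{q_{\theta'}}{q_\theta}(x_i)\ \prod_jc_j^{-MQ_\theta(A_j)}\exp\{(1-1/c_j)G_2(A_j)\}.$$
(The second factor is an instance of the quasi-invariance of the gamma process studied in [17].) This proves (5).

Put $Z_\delta=\delta\{\sum_is_\theta(x_i)+G_2s_\theta\}$. Since $Q_\theta s_\theta$ is negligible, Lyapunov's theorem gives $Z_\delta\to N(0,I)$. By Taylor expansion the logarithm of the first product in $L$ is
$$\delta h^{\mathsf T}\sum_i s_\theta(x_i)-\tfrac12\delta^2M(\log\lambda)\,h^{\mathsf T}Ih+o_P(1).$$
By (7) the logarithm of the second is
$$(G_2-MQ_\theta)(1-1/c)+MQ_\theta(1-1/c-\log c)=\delta h^{\mathsf T}G_2s_\theta-\tfrac12\delta^2M\,h^{\mathsf T}Ih+o_P(1).$$
Thus (4) holds, and Lemma 2 gives the theorem. ∎

THEOREM 2. *In setting* (II), *let $T$ be $\gamma$-Hölder near the model, $\gamma>\gamma_d$. Suppose that $\sqrt n\,(T(P)-g(\theta))$ is bounded in probability. Let $a_n=a_n(X_1,\dots,X_n)$ be any estimates, and let $(\theta,U)$ be a limit in law of $(\theta,\sqrt n\,(T(P)-a_n))$. Then for every even convex $\rho\geq0$ with $\rho(\infty)=\lim_{t\to\infty}\rho(t)=\infty$,*
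$$E[\rho(U)\mid\theta]\ge E[\rho(\sigma(\theta)\xi)\mid\theta]\quad\text{a.s.}$$
*In particular $\liminf E\rho(\sqrt n\,(T(P)-a_n))\ge E\rho(\sigma(\theta)\xi)$.*

PROOF. Take $\delta=n^{-1/2}$. By (1) and (3), replacing the parameter $MP_u$ of $G_0$ by $MP_\theta$ changes $P$ by $O_P(n^{-3/2})$. Since $\gamma>\gamma_d\ge\frac13$, this changes $T(P)$ by $o_P(\delta)$. After this replacement $G_0$ and $G_1$ are independent given $\theta$. We may also suppose that the data come from $Q_\theta$, as this alters their law by $o(1)$ in variation.

Under $\theta'=\theta+\delta h$, replace $G_0'$ by $G_0$ using (1), and replace $G_1'$ by $cG_1$ using Proposition 1(ii). The change in $P$ is $O_P(n^{-3/2}+\varepsilon\ell)$, so the change in $T$ is $o_P(\delta)$.

Passing from $G_1$ to $cG_1$ only rescales the exponential weights. So (5) holds with
$$L=\prod_1^nc(X_i)^{-1}\exp\{(1-1/c(X_i))y_i\}.$$
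By (7), condition (4) holds with $Z_\delta=\delta\sum(y_i-1)s_\theta(X_i)$.

Conditionally on $\theta$ and the data, the law of $Z_\delta$ tends to $N(0,I(\theta))$ in probability, by Lyapunov's theorem. Pass to a subsequence along which $(\theta,V_\delta,Z_\delta,\sqrt n\,(a_n-g(\theta)))$ converges to $(\theta,V,Z,A)$. By hypothesis $V$ is finite. Given $\theta$, the variable $A$ is independent of $Z$, and by Lemma 2 so is $W$. Moreover
$$U=\nabla g^{\mathsf T}I^{-1}Z+(W-A).$$

Condition on a value of $\theta$ for which $E\rho(U)<\infty$. Then $W-A$ is integrable. The pair $(W,A)$ need not be independent of $Z$, but we can argue as in Simons [16]. Let $[\,\cdot\,]_b$ denote truncation to $[-b,b]$. The conditional expectation $E([W]_b-[A]_b\mid Z)$ is constant, and $|[W]_b-[A]_b|\le|W-A|$. Letting $b\to\infty$ shows that $E(W-A\mid Z)$ is a constant $e$.

Jensen's inequality and symmetry give
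$$E\rho(U)\ge E\rho(\sigma\xi+e)\ge E\rho(\sigma\xi).$$
The last assertion of the theorem follows from Fatou's lemma. ∎

**5. The sharpness of the bounds.** Fix a compact $\Theta_0\subset\Theta$ and $\eta>0$, and take $f,H,\sigma_*$ from Lemma 1. Let $\tilde g$ be a compactly supported $C^1$ function which agrees with $g$ near $\Theta_0$. Put $t_n=\tilde g(H(F_nf))$, so that for $\theta\in\Theta_0$
$$\sqrt n\,(t_n-g(\theta))\to N(0,\sigma_*^2(\theta)).$$
The Lipschitz functional $\tilde g(H(Pf))$ has the same limit in setting (I), with $M$ in place of $n$. Hence the constant in Theorem 1 is sharp for $\gamma>\gamma_d$. The next theorem treats the other exponents.

THEOREM 3. *Let $0<\gamma\le\gamma_d$. There is a functional $T$, Hölder of order $\gamma$ on all of $\mathcal M(\mathcal X)$, such that for every fixed $\theta\in\Theta_0$ we have $T(P_\theta)=g(\theta)$ and the following holds.*

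(a) *If $\gamma<\gamma_d$, then in setting* (I)
$$\sqrt{\kappa M\log M}\,(T(P)-g(\theta))\to N(0,\sigma_*^2(\theta)),$$
*and in setting* (II), *$\sqrt n\,(T(P)-t_n)\to0$ in probability.*

(b) *If $\gamma=\gamma_d$, then every limit law of $\sqrt M\,(T(P)-g(\theta))$ in setting* (I), *and of $\sqrt n\,(T(P)-t_n)$ in setting* (II), *has second moment at most $\eta$.*

PROOF. The functional will read off the order of magnitude of $m$ from $P$, and then count atoms while nearly ignoring their weights.

Let $m_j=2^j$ for $j\ge j_0$, where $j_0$ is large. Let $C_x$ be the cube of volume $v\le1$ centered at $x$, and put $\bar P_v(x)=P(C_x)/v$. The moving average over these cubes of a function bounded by 1 is $Cv^{-1/d}$-Lipschitz. By duality,
$$\int|\bar P_v-\bar Q_v|\,dx\le Cv^{-1/d}\|P-Q\|. \tag{9}$$
Let $G$ be the unnormalized process, so that $P=G/G(\mathcal X)$. Let $G^*=\sum y_i\delta_{x_i}$ be $G$ in setting (I) and $G_1$ in setting (II).

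*Step 1: finding the scale.* Put $b=2\sup\{p_\theta(x):\theta\in\Theta_0,\ x\in\mathcal X\}$ and
$$R_j(P)=\int(\bar P_{1/m_j}-b)^+dx,\qquad \beta_j=\min\{1,(4R_j-1)^+\},\qquad\chi_j=\beta_j\prod_{j_0\le i<j}(1-\beta_i).$$
Then $\chi_j\ge0$ and $\sum\chi_j\le1$. By (9), $\operatorname{Lip}\chi_j\le Cm_j^{1/d}$. All the $\chi_j$ vanish at $P_\theta$ for $\theta\in\Theta_0$.

Let $C_1=\max(2,160b,8/b)$, and call $j$ *active* if $m/C_1\le m_j\le C_1m$. We claim that, with probability tending to one,
$$\sum_j\chi_j(P)=1\quad\text{and}\quad\chi_j(P)=0\text{ for all inactive }j. \tag{10}$$

The map $R_j$, extended to finite measures, is 1-Lipschitz for the total variation norm. So $\sup_j|R_j(P)-R_j(G^*/m)|\to0$ in probability, and by (2), $\operatorname{Var}R_j(G^*/m)\le2/m$.

The moving average of $G^*/m$ at $x$ has mean at most $b/2$, and variance at most $2m_j/m$ times its mean. Since $(z-b/2)^+\le z^2/(2b)$,
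$$ER_j(G^*/m)\le m_j/(bm)\le\tfrac18\qquad\text{for }m_j<m/C_1.$$
There are $O(\log m)$ such indices. By Chebyshev's inequality, $R_j(P)\le\frac14$ for all of them with probability tending to one.

Next take the $j$ with $C_1m/2<m_j\le C_1m$. The atoms of $G^*$ of weight at least $\frac1{10}$ carry in the limit more than $0.9$ of its mass. Thus, with probability tending to one, $P$ has atoms of sizes $w_i\ge1/(20m)$ with $\sum w_i\ge0.8$. By superadditivity of $z\to(z-b)^+$,
$$R_j(P)\ge\sum(w_i-b/m_j)^+\ge0.6.$$
Hence $\beta_j=1$, which proves (10).

*Step 2: an estimate at each scale.* We shall choose numbers $\lambda_j\ge2C_1$ and $v_j\le1/m_j$ below. Put
$$K_j=C_1m_j\log(1+C_1\lambda_j),\qquad z_j=K_jv_j.$$
The symbol $\zeta_j$ stands for any quantity which tends to zero when $\lambda_j\to\infty$ and $z_j\to0$, uniformly for $\theta\in\Theta_0$. From now on $C_x$ has volume $v_j$. With $\tilde f=(1,f)$ define
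$$\begin{aligned}S_j(P)&=v_j^{-1}\int\tilde f(x)\{1-e^{-\lambda_jm_jP(C_x)}\}\,dx,\\ \Phi_j(\theta,K)&=v_j^{-1}\int\tilde f(x)\{1-e^{-KP_\theta(C_x)}\}\,dx .\end{aligned}$$
For $(s_0,s)\in R\times R^q$ put
$$\Xi_j(s_0,s)=(H(s/\hat s_0),\log\hat s_0),\qquad\hat s_0=\max(s_0,m_j/(4C_1)).$$

Let $\theta$ be near $\Theta_0$ and $m_j/(2C_1)\le K\le K_j$. The densities are bounded and $f$ is Lipschitz. Hence $\Phi_j/K-P_\theta\tilde f$, together with its first derivatives in $(\theta,\log K)$, is $O(z_j+v_j^{1/d})$. It follows that
$$\Xi_j(\Phi_j(\theta,K))=(\theta,\log K)+e_j(\theta,\log K),$$
where $e_j$ has $C^1$ norm $\zeta_j$.

Restricted to $\theta\in\Theta_0$, the map $e_j$ therefore has Lipschitz constant $\zeta_j$. Extend it to $R^{k+1}$ with the same constant, by Kirszbraun's theorem. Our choices will make this constant at most $\frac12$, so that $\mathrm{id}+e_j$ has a Lipschitz inverse. Let $\theta_j(P)$ consist of the first $k$ coordinates of
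$$(\mathrm{id}+e_j)^{-1}\,\Xi_j(S_j(P)).$$

The values of $S_j$ lie in the cone $|s|\le s_0\sup|f|$, on which $\Xi_j$ is $C/m_j$-Lipschitz. By (9),
$$\operatorname{Lip}\theta_j\le C\lambda_jv_j^{-1/d}. \tag{11}$$
Furthermore, if $S_j(P)=\Phi_j(\theta,K)+K\cdot(\Delta_0,\Delta_1)$ and $\Delta=(\Delta_0,\Delta_1)\to0$, then
$$\theta_j(P)-\theta=DH(P_\theta f)(\Delta_1-\Delta_0P_\theta f)+O(\zeta_j|\Delta|)+o(|\Delta|). \tag{12}$$

*Step 3: its distribution.* Fix $\theta\in\Theta_0$ and an active $j$. Put $\lambda=\lambda_jm_j/m\ge2$ and $\phi(y)=1-e^{-\lambda y}$. Let
$$K=M\log(1+\lambda)\ \text{ in setting (I)},\qquad K=n\lambda/(1+\lambda)\ \text{ in setting (II)}.$$
This $K$ lies in the range of Step 2. In both of our choices $\lambda_j$ will be at most a power of $m_j$. Write $O_2(r)$ for a term whose $L^2$ norm, on events of probability tending to one, is at most $Cr$, with $C$ independent of $\theta$, $\lambda_j$ and $v_j$. Put
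$$Y(G)=v_j^{-1}\int\tilde f(x)\,\phi(G(C_x))\,dx,\qquad F=\sum_i\phi(y_i)\tilde f(x_i).$$
We show that
$$S_j(P)=\Phi_j(\theta,K)+F-EF+O_2(\zeta_j\sqrt K)+o_P(\sqrt K). \tag{13}$$

We have $S_j(P)=Y(\varrho G)$, where $\varrho=m/G(\mathcal X)=1+O_2(m^{-1/2})$, and we may assume $\frac12\le\varrho\le2$. In setting (II), deleting $G_0$ changes $Y(\varrho G)$ by at most $Cv_j^{-1}\int\phi(2G_0(C_x))dx$. The mean of this is at most $CM\log(1+2\lambda)=o(\sqrt K)$.

Since $te^{-t/2}$ is subadditive,
$$|Y(\varrho G^*)-Y(G^*)|\le C|\varrho-1|\sum_i\lambda y_ie^{-\lambda y_i/2}.$$
By Chebyshev's inequality the sum is, with probability tending to one, at most $3M$ in setting (I) and at most $5n/\lambda+n^{2/3}$ in setting (II). So this error is also of the order allowed in (13).

In setting (I), $Ee^{-\lambda G(C_x)}=e^{-KP_\theta(C_x)}$, so $EY(G^*)=\Phi_j(\theta,K)$ exactly. In setting (II) the corresponding expectation is $(1-KP_\theta(C_x)/n)^n$. This differs from the exponential by at most $nP_\theta(C_x)^2$, so $EY(G^*)=\Phi_j(\theta,K)+O(z_j)$.

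Finally, adding an atom $y\delta_x$ to a measure $G'$ changes $Y-F$ by
$$\phi(y)\Big\{v_j^{-1}\int_{C_x}\tilde f(x')e^{-\lambda G'(C_{x'})}dx'-\tilde f(x)\Big\}.$$
For the measures $G'$ occurring in (2) we have $E\phi(G'(C_{x'}))\le Cz_j$. So the expression in braces has mean square at most $C(v_j^{2/d}+z_j)$. Also $M\int\phi^2y^{-1}e^{-y}dy\le K$ in setting (I), and $nE\phi(y_1)^2\le K$ in setting (II). By (2), each coordinate of $Y(G^*)-F$ has variance at most $CK(v_j^{2/d}+z_j)$. This proves (13).

Since $F-EF=O_2(\sqrt K)$ and $P_\theta\psi_\theta=0$, (12) and (13) give
$$\theta_j(P)-\theta=K^{-1}\sum_i\phi(y_i)\psi_\theta(x_i)+O_2(\zeta_jK^{-1/2})+o_P(K^{-1/2}). \tag{14}$$
In setting (I) the sum has mean zero and covariance
$$M\log\frac{(1+\lambda)^2}{1+2\lambda}\;P_\theta\psi_\theta\psi_\theta^{\mathsf T}. \tag{15}$$
In setting (II) it equals $\sum\psi_\theta(X_i)+O_2(\sqrt{n/\lambda})$, and therefore
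$$\theta_j(P)=H(F_nf)+O_2(\zeta_jn^{-1/2})+o_P(n^{-1/2}). \tag{16}$$

*Step 4: combining the scales.* Let $\theta_*(P)=H(Pf)$. Let $\Pi_j$ be the nearest point projection on the ball of radius $r_j\le1$ about 0. Define
$$\hat\theta=\theta_*+\sum_{j\ge j_0}\chi_j\,\Pi_j(\theta_j-\theta_*),\qquad T=\tilde g(\hat\theta).$$
By Step 1, $T(P_\theta)=g(\theta)$ on $\Theta_0$. The $j$th term of the series is bounded by $r_j$. By (11) it has Lipschitz constant at most $L_j=C\lambda_jv_j^{-1/d}$.

For (a) take
$$\lambda_j=m_j^\kappa j^{-B},\qquad v_j=\frac1{j^2m_j},\qquad r_j=jm_j^{-1/2}.$$
Then $z_j=O(1/j)$ and $\zeta_j\to0$. Since $\gamma(\kappa+1/d)=(1-\gamma)/2$,
$$\min(2r_j,L_jt)\le(2r_j)^{1-\gamma}(L_jt)^\gamma\le Cj^{\,1-\gamma+\gamma(2/d-B)}\,t^\gamma .$$
For large $B$ this is summable, so $T$ is $\gamma$-Hölder.

There are boundedly many active indices, and for each of them $\theta_j-\theta_*=O_P(m^{-1/2})$. So with probability tending to one the projections have no effect, and by (10) $\hat\theta$ is a convex combination of the active $\theta_j$. In setting (II) the assertion now follows from (16).

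In setting (I) we have $K\sim\kappa M\log M$ for every active $j$. Replacing $\lambda$ by $M^\kappa$ changes the sum in (14) by a centered term with variance of order at most
$$M\int_0^\infty(e^{-\lambda y}-e^{-M^\kappa y})^2\,\frac{dy}y=O(M\log\log M)=o(K).$$
Thus all the active $\theta_j$ have the same leading term. It is a centered Poisson sum with bounded summands, and is asymptotically normal with the covariance given by (15). The delta method completes (a).

For (b) take constants $\lambda_0$ and $a$, and put
$$\lambda_j=\lambda_0,\qquad v_j=\frac1{\lambda_0m_j},\qquad r_j=am_j^{-1/2}.$$
Then $z_j=O((\log\lambda_0)/\lambda_0)$, so $\zeta_j$ is uniformly small for large $\lambda_0$. Splitting the series at $m_j^{1/2+1/d}=1/t$ shows that
$$\sum_j\min(2r_j,L_jt)\le C(a,\lambda_0)\,t^{d/(d+2)},\qquad 0<t\le2 .$$
So $T$ is $\gamma_d$-Hölder.

Let $\tilde\theta$ be $\theta$ in setting (I) and $H(F_nf)$ in setting (II). The $\Pi_j$ are contractions, so on the event (10)
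$$\sqrt m\,|\hat\theta-\tilde\theta|\le\sum_{j\text{ active}}\sqrt m\,|\theta_j-\tilde\theta|+\big(\sqrt m\,|\theta_*-\tilde\theta|-aC_1^{-1/2}\big)^+ .$$
The number of active indices is bounded in terms of $C_1$ alone. By (14)–(16), the sum is $O_2(\zeta_j)+o_P(1)$. The vector $\sqrt m\,(\theta_*-\tilde\theta)$ is asymptotically normal with covariance bounded on $\Theta_0$. Choosing $\lambda_0$ and $a$ large, and then $j_0$ large, proves (b). ∎

**6. Interpretation and applications of the results.** Suppose that $\tau$ is carried by $\Theta_0$ and that $0<\eta<E\sigma^2(\theta)$. Theorem 3(b) then contradicts the conclusion of Theorem 1 with $N_M=M$. It also contradicts that of Theorem 2 with $\rho(t)=t^2$, although the contraction hypothesis is satisfied. A $\gamma_d$-Hölder functional is also Hölder of every smaller order. Thus each of the two expectations of the introduction holds for all $\gamma$-Hölder extensions (with root-$n$ contraction, in the second case) *if and only if* $\gamma>d/(d+2)$.

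Theorems 1 and 3(a) also give an operational meaning to the prior sample size. A functional of order $\gamma>\gamma_d$ can extract from $\mathcal D(MP_\theta)$ the information in $M$ observations and no more. For $\gamma<\gamma_d$ the corresponding number is asymptotically
$$\Big(\frac1{2\gamma}-\frac12-\frac1d\Big)M\log M.$$
In both cases the bound can be approached as closely as desired on any compact parameter set.

The consequence for interval estimation is the following.

COROLLARY. *Let $\gamma<\gamma_d$ and let $T$ be as in Theorem* 3. *In setting* (II), *fix any $\theta\in\Theta_0$ with $\nabla g(\theta)\ne0$. The posterior median of $T(P)$ is asymptotically normal about $g(\theta)$, with variance at most $(\sigma^2(\theta)+\eta)/n$. Every equal-tailed credible interval of fixed level less than one has length $o_P(n^{-1/2})$, and its probability of covering $g(\theta)$ tends to zero.*

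PROOF. By Theorem 3(a), every fixed posterior quantile is $t_n+o_P(n^{-1/2})$. The limit law of $\sqrt n\,(t_n-g(\theta))$ is normal with variance $\sigma_*^2(\theta)>0$. ∎

In the corollary the parametric model is true, and $T$ agrees with $g$ on $\Theta_0$. Moreover $T$ is uniformly weakly continuous, and hence qualitatively robust in the sense of Hampel [8]. Unlike the superefficiency of Hodges' estimate, the failure is not confined to a null set of parameters. Continuity of the extension, which suffices for the no-sample approximation in [3], therefore gives no protection once data arrive.

As an example, take the model $N(\theta,1)$ with a normal prior and $g(\theta)=\theta$, for which Dalal and Hall use a trimmed mean. For $P,Q$ near $P_\theta$ the relevant quantiles lie in a fixed interval. The trimmed means then differ by at most a constant times the $L^1$ distance of the distribution functions on that interval, and so by at most $C\|P-Q\|$. Thus the trimmed mean is covered by Theorem 1, as is every other extension of order greater than $\frac13$. For all of them the error $T(P)-\theta$ contains asymptotically an independent $N(0,1/M)$ component. On the other hand, for any bounded interval of values of $\theta$ there is an extension of order $\frac15$ whose error is asymptotically normal with variance as close as we please to $1/(M\log M)$.

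These results have some limitations. The exponent $d/(d+2)$ belongs to the bounded Lipschitz metric, and we have not determined its analogue for the Prohorov metric used in [3]. We have taken $M$ to be independent of $\theta$. We do not know whether the contraction hypothesis in Theorem 2 can be dropped.
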